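\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,amssymb,amsmath,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ones}{\mathbf 1}
\newcommand{\Expect}{\mathop{\bf E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\dist}{dist}

\title{Spectral Ranking beyond the Square Root Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how accurately $n$ items can be ranked by sorting a single eigenvector, when pairwise comparisons are missing or corrupted at random. The SerialRank algorithm of Fogel, d'Aspremont and Vojnovic sorts the Fiedler vector of a matrix that counts matching comparisons. We first show that exponentiating the entries of this matrix changes the order of magnitude of the error. At constant noise, the typical displacement of an item falls from $\sqrt n$ to at most $n^{1/4}$, up to logarithms. Exact recovery tolerates $o(n)$ random corruptions instead of $o(\sqrt n)$, and no method tolerates more. Both results rest on a deterministic stability theorem for Fiedler orderings that applies when the noise far exceeds the eigengap. We then compute the exact asymptotic error of the original algorithm. We prove the conjecture that $n\,\mathrm{polylog}(n)$ comparisons suffice to control its maximum displacement, and show that its variance is strictly below that of the point score at every interior rank. Finally, we bound the error of its hierarchical version.
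\end{abstract}

\maketitle

\section{Introduction}

We consider the recovery of a total order on $n$ items from noisy pairwise comparisons. Each pair is compared with probability $q$, and a comparison is correct with probability $p>1/2$. The difficulty of the problem is governed by
\[
\theta=2p-1,\qquad \rho=q\theta^2 .
\]
Popular methods sort one vector, either the point scores (wins minus losses) or an eigenvector of a matrix formed from the data. SerialRank \cite{FAV} calls two items similar when they have the same results against the same opponents. It then orders the items by the spectral seriation method of \cite{ABH}.

Analyses of such methods have stopped at the scale of the central limit theorem. The point score displaces items by about $\sqrt{n/\rho}$ positions \cite{WJJ,KSY}. For SerialRank, \cite{FAV} proves exact recovery under $o(\sqrt n)$ random corruptions, and a maximum displacement of a small fraction of $n$ from about $n^{3/2}\log^4n$ comparisons. It conjectures that $n\log^4n$ comparisons suffice. Entrywise bounds have since been obtained for other spectral algorithms in parametric or cardinal models \cite{CFMW,ACT,ZL}, down to $n\log n$ comparisons. Nonspectral algorithms are much more accurate in our model. With $q=1$ and $p<1$ fixed, maximum likelihood has displacement $O(\log n)$ \cite{BM}, which is the best possible order \cite{GLLP}. The minimax average displacement is of order $\min(n,1/\rho)$ for $p$ bounded away from $1$. A multistage method attains it up to a factor $\log n\log\log n$ when $\theta$ is constant and pairs are sampled with replacement \cite{MWR}.

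Here we show that the square root is not a limit for a single eigenvector. The starting point is a remark in the appendix of \cite{FAV}, which proposes to raise the similarities to a power and reports a small gain in experiments. We use the limiting form of this \emph{contrast}, an entrywise exponential, and make it very strong. Each item is then similar only to items within some distance $w\ll n$. Its errors against distant opponents mostly rescale its row of the similarity matrix, and the normalized Laplacian ignores that scale. The difficulty is that the eigengap becomes of order $w^2/n^2$. Arguments based on a fixed gap, as in \cite{FAV,NS}, no longer apply.

Our contributions are the following.
\begin{enumerate}
\item We prove a deterministic stability theorem for the Fiedler ordering of nearly exponential matrices (Theorem~\ref{thm:stab}).
\item With contrast, SerialRank recovers the ranking exactly under $o(n)$ random missing or corrupted comparisons. This is the information limit (Theorem~\ref{thm:exact}). Without contrast, the $\sqrt n$ bound of \cite{FAV} is sharp.
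\item With contrast, the average displacement is $O(n^{1/4}\log^{3/4}n/\rho)$ whenever $\rho\ge\log^2n/\sqrt n$ (Theorem~\ref{thm:quarter}). After padding the instance, this bounds every displacement. To our knowledge, no eigenvector method was known to beat $\sqrt n$ at constant noise.
\item We linearize the original algorithm (Theorem~\ref{thm:lin}), which proves the conjecture of \cite{FAV} with a single logarithm. Its limiting variance is between about $0.39$ and $0.59$ times that of the point score, depending on the rank (Theorem~\ref{thm:clt}). We also obtain a bound for hierarchical ranking, as asked in \cite{FAV}.
\end{enumerate}

Section~\ref{s:model} gives the model and the algorithms, and Section~\ref{s:stab} proves the stability theorem. Section~\ref{s:exact} applies it to exact recovery, and Section~\ref{s:quarter} to high noise. Section~\ref{s:plain} treats SerialRank without contrast.

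\section{Comparisons, Similarities \& Contrast}\label{s:model}

\subsection{The Model}
We label the items so that the true ranking is the identity, and set $C_{ij}=\sgn(i-j)$. The observed matrix is $\tilde C=B\circ C$, where $B$ is symmetric. Its entries above the diagonal are independent and equal $1,-1,0$ with probabilities $qp$, $q(1-p)$, $1-q$. Thus $\Expect\tilde C=q\theta C$, and
\begin{equation}\label{eq:gram}
(CC^T)_{ij}=n-2|i-j|\qquad(i\neq j).
\end{equation}
A unit diagonal in $\tilde C$, as in \cite{FAV}, would not change $\tilde C\tilde C^T$ off the diagonal. We take $p$ and $q$ as known.

For a ranking $\hat\pi$, an \emph{inversion} is a wrongly ordered pair, and the Kendall distance $K(\hat\pi)$ is the number of inversions. The displacement $|\hat\pi_i-i|$ is at most the number of inversions involving $i$.

\subsection{The Algorithms}
Let $A$ be symmetric and $D=\diag(A\ones)$. Its unnormalized and normalized Laplacians are $D-A$ and $I-D^{-1}A$. A Fiedler vector is an eigenvector for the second smallest eigenvalue. Each algorithm below sorts a Fiedler vector and keeps the direction that contradicts fewer comparisons.

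\emph{SerialRank} uses either Laplacian of the matrix
\begin{equation}\label{eq:S}
\tilde S_{ij}=n+\frac{(\tilde C\tilde C^T)_{ij}}{q^2\theta^2}\quad(i\ne j),\qquad \tilde S_{ii}=2n .
\end{equation}
The algorithm is defined in \cite{FAV} with the unnormalized Laplacian, while the conjecture concerns the normalized one. \emph{SerialRank with contrast $t>0$} uses the normalized Laplacian of
\begin{equation}\label{eq:Sexp}
S^{\exp}_{ij}=\exp\big(t(\tilde C\tilde C^T)_{ij}\big)\quad(i\ne j),\qquad S^{\exp}_{ii}=\exp(tnq^2\theta^2).
\end{equation}
Up to a constant factor, this is the entrywise exponential of $tq^2\theta^2\tilde S$.

\medskip\noindent\textbf{Notations.}
The symbols $O$, $\lesssim$ and $\asymp$ hide absolute constants. The \emph{depth} of item $i$ is $\delta_i=\min(i,n+1-i)$. Unless stated otherwise, $\ell=\log n$.

The choice of direction is settled once and for all by the following lemma.

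\begin{lemma}\label{lem:dir}
Let $\ell\ge\log n$ and let $n\rho/\ell$ exceed a large constant. With probability at least $1-e^{-n\ell}$, every ranking with $K\le\frac14\binom n2$ contradicts fewer comparisons than its reverse.
\end{lemma}
\begin{proof}
For such a ranking $\sigma$, the sum $\sum_{i<j}\tilde C_{ij}\sgn(\sigma_i-\sigma_j)$ has mean at least $\frac12q\theta\binom n2$ and variance at most $q\binom n2$. By Bernstein's inequality it is positive except with probability $e^{-c\rho n^2}$. Take a union bound over $n!\le e^{n\ell}$ rankings.
\end{proof}

\section{Spectral Seriation without an Eigengap}\label{s:stab}

\subsection{Results}
We first define the matrices to which the stability theorem applies.

\begin{definition}\label{def:exp}
Let $1/\gamma\le w\le\gamma n$ and $r=e^{-1/w}$. A symmetric matrix $A$ is \emph{$(\gamma,w)$-exponential} if
\[
A_{ij}=b_i\,a_j\,r^{|i-j|}(1+\xi_{ij}),\qquad |a_j-1|,\ |b_i-1|,\ |\xi_{ij}|\le\gamma .
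\]
It has \emph{discrepancy} $\Delta$ if, for every $i$ and every interval $I$,
\[
\Big|\sum_{j\in I}a_jr^{|i-j|}\xi_{ij}\Big|\le\Delta\,r^{\dist(i,I)/2}.
\]
\end{definition}

Let $f$ be a Fiedler vector of the normalized Laplacian of $A$, with eigenvalue $\lambda$. We split $(1-\lambda)f$ into a local average $u$ and a remainder $h$:
\[
m_i=\sum_ja_jr^{|i-j|},\qquad u_i=\frac1{m_i}\sum_ja_jr^{|i-j|}f_j,\qquad h_i=(1-\lambda)f_i-u_i .
\]
We also set $g_i=\max(\delta_i,w)$, and $\bar k=\min(k,n-k)$ for $1\le k<n$.

\begin{theorem}\label{thm:stab}
There is an absolute constant $\gamma>0$ with the following property. If $A$ is $(\gamma,w)$-exponential, then $\lambda\asymp w^2/n^2$ and $\lambda\le1/2$. After scaling $f$ so that $\|f\|_\infty=n^2$ and choosing its sign,
\begin{enumerate}
\item[(a)] $u_{k+1}-u_k\asymp\bar k$ for all $k$, so $u$ is increasing;
\item[(b)] $|h_i|\lesssim g_i\sum_j|\xi_{ij}|\,r^{|i-j|/2}$ for all $i$;
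\item[(c)] $|h_i|\lesssim\Delta g_i$ for all $i$, if $A$ has discrepancy $\Delta$.
\end{enumerate}
\end{theorem}

The entries may thus be perturbed by a fixed fraction of their size, however small the eigengap is.

\begin{corollary}\label{cor:inv}
If moreover $A$ has discrepancy $\Delta\le w$, then in the order of $f$ the number of inversions involving item $i$ is
\[
O\Big(\min\big\{\Delta\max(1,w/\delta_i),\ \sqrt{\Delta w}\big\}\Big).
\]
\end{corollary}
\begin{proof}
Suppose $i<j$ and $f_i\ge f_j$. Then $u_j-u_i\le|h_i|+|h_j|$. Since $\bar k$ is concave in $k$, (a) and (c) give
\[
(j-i)\max(\delta_i,\delta_j,j-i)\lesssim\Delta\max(\delta_i,\delta_j,w).
\]
Hence $j-i$ satisfies the stated bound, with either $\delta_i$ or $\delta_j$.
\end{proof}

The proof of the theorem has four steps. Steps 1 and 2 express the increments of $u$ through the flux across a cut. Step 3 shows that the flux never changes sign, and Step 4 bounds $h$. Following the flux is a standard device for one-dimensional diffusions, and the factorization of the exponential kernel used in Step 2 is classical \cite{GK}. Upper bounds on the gradients of Laplacian eigenvectors of random geometric graphs appear in \cite{CGL}; for ordering we also need lower bounds. No hidden constant below depends on $\gamma$.

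\subsection{Step 1: Preliminary bounds}
Write $d=A\ones$ and $F=\|f\|_\infty$. Summing geometric series gives
\begin{equation}\label{eq:deg}
m_i,\,d_i\asymp w,\qquad m_i,\,d_i=2w\big(1+O(\gamma+r^{\delta_i})\big).
\end{equation}
We have $\lambda>0$ and $\sum_id_if_i=0$. The Rayleigh quotient of a linear vector gives
\begin{equation}\label{eq:lam}
\lambda\le\frac{\sum_{i<j}A_{ij}(j-i)^2}{\min_x\sum_id_i(i-x)^2}\le(1+O(\gamma))\frac{2nw^3}{2wn^3/12}\le\frac{13w^2}{n^2}.
\end{equation}
Since $(1-\lambda)f=D^{-1}Af$ and $\sum_ja_jr^{|i-j|}(f_j-u_i)=0$,
\begin{equation}\label{eq:h}
h_i=\frac{b_i}{d_i}\sum_ja_jr^{|i-j|}\xi_{ij}(f_j-u_i).
\end{equation}
Define
\[
H=\max_i\frac{|h_i|}{g_i},\qquad M=w\max_k\frac{|u_{k+1}-u_k|}{g_k}+\frac{\lambda F}w .
\]
We have $g_j\le(1+|i-j|/w)g_i$ and $f_j-u_i=(u_j-u_i)+h_j+\lambda f_j$. Therefore $|f_j-u_i|\le(1+|i-j|/w)^2g_i(M+H)$. Substituting in \eqref{eq:h} gives $H\lesssim\gamma(M+H)$. For small $\gamma$ we conclude that
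\begin{equation}\label{eq:osc}
H\lesssim\gamma M,\qquad|f_j-u_i|\lesssim(1+|i-j|/w)^2g_iM .
\end{equation}

\subsection{Step 2: The flux across a cut}
Sum the equations $\sum_jA_{ij}(f_i-f_j)=\lambda d_if_i$ over $i\le k$. By symmetry of $A$,
\[
J_k:=\sum_{i\le k<j}A_{ij}(f_j-f_i)=-\lambda\sum_{i\le k}d_if_i .
\]
Let $J_k^0$ be the same sum with $a_ia_jr^{j-i}$ in place of $A_{ij}$. Put $P=\sum_{i\le k}a_ir^{k-i}$ and $Q=\sum_{j>k}a_jr^{j-k-1}$. Let $f_-$ and $f_+$ be the averages of $f$ with these two systems of weights. Then $m_k=P+rQ$, $m_{k+1}=rP+Q$, and
\[
u_k=\frac{Pf_-+rQf_+}{m_k},\qquad u_{k+1}=\frac{rPf_-+Qf_+}{m_{k+1}},\qquad J_k^0=rPQ(f_+-f_-).
\]
This gives the exact identity
\[
u_{k+1}-u_k=\beta_kJ_k^0,\qquad\beta_k=\frac{1-r^2}{r\,m_km_{k+1}}\asymp w^{-3}.
\]
Applying \eqref{eq:osc} around $u_k$,
\[
|J_k-J_k^0|\lesssim\gamma g_kM\sum_{i\le k<j}r^{(j-i)/2}\lesssim\gamma g_kMw\min(w,\bar k)\lesssim\gamma Mw^2\bar k .
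\]
Also $|J_k|\lesssim\lambda Fw\bar k$, because $\sum_id_if_i=0$. As $\bar k\le g_k$, we get $M\lesssim\lambda F/w+\gamma M$. Hence $M\lesssim\lambda F/w$ and
\begin{equation}\label{eq:flux}
u_{k+1}-u_k=-\lambda\beta_k\sum_{i\le k}d_if_i+O\Big(\frac{\gamma\lambda F\bar k}{w^2}\Big).
\end{equation}

\subsection{Step 3: The sign of the flux}
Let $\kappa=n\sqrt\lambda/w$, so that $0<\kappa\le\sqrt{13}$. By \eqref{eq:lam} and \eqref{eq:osc}, $\|f-u\|_\infty\lesssim\gamma F$. By \eqref{eq:deg}, we have $2w^3\beta_k=1+O(\gamma+r^{\bar k})$ and $\sum_{i\le k}d_if_i=2w(\sum_{i\le k}u_i+O(\gamma nF))$. Since $\bar kr^{\bar k}\le w\le\gamma n$, equation \eqref{eq:flux} yields
\[
u_{k+1}-u_k=-\frac{\kappa^2}{n^2}\sum_{i\le k}u_i+O\Big(\frac{\gamma F}n\Big),\qquad\sum_{i\le n}u_i=O(\gamma nF).
\]
The step function $y(x)=u_{\lceil nx\rceil}/F$, with $y(0)=u_1/F$, therefore satisfies
\[
y(x)=y(0)-\kappa^2\int_0^x(x-z)y(z)\,dz+O(\gamma),\qquad\int_0^1y=O(\gamma),\qquad\|y\|_\infty=1+O(\gamma).
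\]
Gr\"onwall's lemma gives $y(x)=y(0)\cos\kappa x+O(\gamma)$. So $|y(0)|=1+O(\gamma)$ and $\sin\kappa/\kappa=O(\gamma)$. Because $\kappa\le\sqrt{13}<2\pi$, this forces $\kappa=\pi+O(\gamma)$.

With the appropriate sign, $f_i=-F(\cos(\pi i/n)+O(\gamma))$. For $k\le n/2$ this gives $-\sum_{i\le k}d_if_i\asymp Fw\bar k$. For $k>n/2$ the same holds because the sum equals $\sum_{i>k}d_if_i$. The first term of \eqref{eq:flux} thus dominates the second, and $u_{k+1}-u_k\asymp F\bar k/n^2$. This proves (a).

\subsection{Step 4: The remainder}
With $F=n^2$ we have $M\lesssim w$, so (b) follows from \eqref{eq:h} and \eqref{eq:osc}. For (c), fix $i$ and put $e_j=a_jr^{|i-j|}\xi_{ij}$. Insert in \eqref{eq:h} the identity
\[
(1-\lambda)(f_j-u_i)=(u_j-u_i)+\lambda u_i+h_j .
\]
Summation by parts gives
\[
\sum_je_j(u_j-u_i)=\sum_{k\ge i}(u_{k+1}-u_k)\sum_{j>k}e_j-\sum_{k<i}(u_{k+1}-u_k)\sum_{j\le k}e_j=O(\Delta wg_i).
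\]
The other terms satisfy $|\lambda u_i\sum_je_j|\lesssim w^2\Delta\le\Delta wg_i$ and $|\sum_je_jh_j|\lesssim\gamma wg_iH$. Hence $H\lesssim\Delta+\gamma H$, which proves (c) and Theorem~\ref{thm:stab}. \qed

\section{Exact Recovery up to the Information Limit}\label{s:exact}

Call a pair \emph{faulty} if its comparison is missing or corrupted, and let $\varepsilon=1-q\theta$. A pair is faulty with probability between $\varepsilon/2$ and $\varepsilon$. The condition $n\varepsilon\to0$ therefore says that the expected number of faulty pairs is $o(n)$.

\begin{theorem}\label{thm:exact}
If $n\varepsilon\to0$, then SerialRank with contrast $t=1/(2\log^2n)$ returns the true ranking with probability tending to one. Conversely, every algorithm succeeds with probability at most $(1-\varepsilon/2)^{\lfloor n/2\rfloor}$ on some true ranking.
\end{theorem}

\begin{proof}
For the converse, swap each of the pairs $\{1,2\},\{3,4\},\dots$ independently with probability $1/2$. Only the comparison within a pair carries information on its swap. The best guess is wrong with probability $(1-q)/2+q(1-p)=\varepsilon/2$, independently across pairs.

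For the direct part, let $w=\ell^2$, $L=\ell^4$ and $Z=\tilde C-C$. Let $n_i$ be the number of faulty pairs containing $i$. By \eqref{eq:gram}, for $i\ne j$,
\[
(\tilde C\tilde C^T)_{ij}=n-2|i-j|+R_i+R_j+U_{ij}+U_{ji}+(ZZ^T)_{ij},
\]
where $R_i=\sum_kZ_{ik}C_{ik}$ and $U_{ij}=\sum_kZ_{ik}(C_{jk}-C_{ik})$. Only indices $k$ between $i$ and $j$, ends included, contribute to $U_{ij}$. So $A=e^{-tn}S^{\exp}$ has the form of Definition~\ref{def:exp}, with $a_i=b_i=e^{tR_i}$ and
\[
\log(1+\xi_{ij})=\frac{U_{ij}+U_{ji}+(ZZ^T)_{ij}}{2w}\quad(i\ne j),\qquad\log(1+\xi_{ii})=O\Big(\frac{n_i+n\varepsilon}w\Big).
\]

\emph{The pattern of faults.} A \emph{defect} is a path of one or two faulty pairs whose ends are at distance at most $L$. It is located at its ends. Fix a small constant $c_1$ and a large constant $c_2$. With probability tending to one:
\begin{enumerate}
\item[(i)] $n_i\le\min(\ell,c_1\delta_i)$ for all $i$;
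\item[(ii)] no faulty pair $\{i,k\}$ has $|i-k|\le c_2$;
\item[(iii)] all defects have depth at least $\sqrt n$, and no two are within distance $3L$.
\end{enumerate}
Indeed, (i) follows from $\Pr(n_i>x)\le(n\varepsilon)^{\lfloor x\rfloor+1}$, and (ii) fails with probability at most $c_2n\varepsilon$. The expected number of defects of depth below $\sqrt n$ is $O(\sqrt nL(\varepsilon+n\varepsilon^2))=o(1)$. Two nearby defects use items in one interval of length $5L$ and $s\le2$ items outside it, and they contain at least $s+2$ distinct faulty pairs. Their expected number is at most $L^{O(1)}\sum_sn^{s+1}\varepsilon^{s+2}=o(1)$.

By (i), all $a_i-1$ and $\xi_{ij}$ are $O(1/\ell)$, so Theorem~\ref{thm:stab} applies. Entries with $|i-j|>L$ contribute less than any power of $1/n$ to the sums below.

\emph{Regular items.} Call $i$ regular if it belongs to no faulty pair of length at most $L$. By (iii), $\xi_{ij}$ is then nonzero for at most two indices with $0<|i-j|\le L$, and is $O(1/w)$ for these. If $\delta_i\ge w$, part (b) gives $|h_i|=o(\delta_i)$. If $\delta_i<w$, there is no such index, and (b) gives $|h_i|\lesssim n_i+o(1)\le(c_1+o(1))\delta_i$. For small $c_1$, it follows that $|h_i|$ is at most a third of each increment of $u$ adjacent to $i$. So $f$ is strictly increasing on the regular items.

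\emph{Short faulty pairs.} Let $i<k\le i+L$ be a faulty pair and $z=Z_{ik}\in\{1,2\}$. We show that $f_{i-1}<f_i<f_{i+1}$; the argument for $k$ is symmetric. There is no other defect nearby. Off the diagonal and within distance $L$, we therefore have $\xi_{i+1,j}=0$, while $1+\xi_{ij}$ equals $r^{-z}$ for $j\ge k$ and $1$ for $j<k$.

By (b), $|h_i|,|h_k|\lesssim\delta_i$. Also $\lambda\|f\|_\infty\lesssim w^2=o(\delta_i)$. By (a) and (ii), all $f_j$ with $k\le j\le i+L$ thus exceed both $u_i$ and $f_{i+1}$. Equation \eqref{eq:h} then gives $h_i\ge-o(\delta_i)$, so $f_i>f_{i-1}$.

Now put $\alpha_j=a_jr^{|i+1-j|}$. Let $\vartheta_j$ equal $1$ for $j\le i$, $r^2$ for $i<j<k$, and $r^{2-z}$ for $j\ge k$. The eigenvector equations at $i+1$ and $i$ read
\[
\sum_j\alpha_j(f_j-f_{i+1})=O(w^3),\qquad\sum_j\alpha_j\vartheta_j(f_j-f_i)=O(w^3).
\]
If $f_i\ge f_{i+1}$, subtracting them gives
\[
\sum_{i<j\le i+L}\alpha_j(1-\vartheta_j)(f_j-f_{i+1})\le O(w^3).
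\]
Every term on the left is nonnegative, and the term $j=i+2$ is $\gtrsim\delta_i/w\ge\sqrt n/w$. This is a contradiction. Hence $f$ is strictly increasing, and Lemma~\ref{lem:dir} completes the proof.
\end{proof}

The gain is due to the contrast. The next result, proved in the Appendix, shows that the original algorithm fails once the number of corruptions passes $\sqrt n$.

\begin{proposition}\label{prop:fail}
Let $q=1$, $n\varepsilon\le1$ and $n^{3/2}\varepsilon\to\infty$. Then unnormalized SerialRank returns the true ranking with probability tending to zero.
\end{proposition}

\section{Perturbation Analysis with Contrast}\label{s:quarter}

We now allow most comparisons to be missing and nearly half of the others to be wrong.

\subsection{Results}

\begin{theorem}\label{thm:quarter}
There is an absolute constant $c_0>0$ such that the following holds for large $n$. Let $\rho\ge\log^2n/\sqrt n$, and let $\hat\pi$ be the output of SerialRank with contrast $t=c_0/(q\sqrt{n\log n})$. With probability at least $1-1/n$,
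\[
K(\hat\pi)\lesssim\frac{n^{5/4}\log^{3/4}n}\rho .
\]
On the same event, each item of depth at least $\sqrt{n\log n}/\rho$ is in $O(n^{1/4}\log^{3/4}n/\rho)$ inversions, and every item is in $O(n^{3/8}\log^{5/8}n/\rho)$ inversions.
\end{theorem}

The weaker bound near the two ends can be removed. Add $n$ artificial items below the real ones and $n$ above them, and simulate their comparisons from the model. All real items then have depth at least $n$, and the theorem for $3n$ items gives the following.

\begin{corollary}
Under the same assumption, one Fiedler vector of the padded instance ranks the real items with maximum displacement $O(n^{1/4}\log^{3/4}n/\rho)$, with probability at least $1-1/n$.
\end{corollary}

\noindent\textbf{Limitations.}
These rates improve on those of the point score and of SerialRank, computed in Section~\ref{s:plain}. They remain weaker than those of the nonspectral algorithms in \cite{BM,MWR}. The exponent $1/4$ also arises for the two-step sorting method of \cite{MPW}. We do not prove that it is the best exponent for one eigenvector.

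\medskip
To prove Theorem~\ref{thm:quarter}, we show that $S^{\exp}$ is nearly exponential, compute the conditional mean of each row, and bound the discrepancy.

\subsection{Step 1: The entries}
Define $t'$ and $w$ by
\[
\tanh t'=\frac{q\theta\sinh t}{1-q+q\cosh t},\qquad\frac1w=2q\theta t' .
\]
Since $q\ge\rho$, we have $t=o(1)$ and $t'=q\theta t(1+O(t^2))$. Thus $w\sim\sqrt{n\ell}/(2c_0\rho)$, and $w\ell=o(n)$. Let $r=e^{-1/w}$ and
\[
G_{ij}=e^{-tnq^2\theta^2}r^{-|i-j|}S^{\exp}_{ij},
\]
so that $G_{ii}=1$. For $i\ne j$, the entry $(\tilde C\tilde C^T)_{ij}$ is a sum of independent terms, each bounded by $1$ and of variance at most $q^2$. Its mean is $q^2\theta^2(n-2|i-j|)$. As $nq^2\theta^2t^3=o(1)$,
\[
\log G_{ij}=t\big((\tilde C\tilde C^T)_{ij}-\Expect(\tilde C\tilde C^T)_{ij}\big)+o(1).
\]
Let $\gamma$ be the constant of Theorem~\ref{thm:stab}. For small $c_0$, Bernstein's inequality gives $|\log G_{ij}|\le\gamma/8$ except with probability $n^{-20}$. The corresponding moment generating function bound gives $\Expect G_{ij}^2\le2$.

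Let $\bar G_{ij}$ be $G_{ij}$ truncated to $[e^{-\gamma/8},e^{\gamma/8}]$, so that $\Expect|G_{ij}-\bar G_{ij}|\lesssim n^{-10}$. Write $\mathbf E_i$ for expectation given row $i$ of $\tilde C$. By Markov's inequality, with probability $1-O(n^{-7})$, for all $i,j$,
\begin{equation}\label{eq:trunc}
G_{ij}=\bar G_{ij},\qquad|\mathbf E_iG_{ij}-\mathbf E_i\bar G_{ij}|\le1/n .
\end{equation}

\subsection{Step 2: Conditional means}
The definition of $t'$ ensures that, for $y=\pm1$ and $j\ne k$,
\[
\Expect e^{ty\tilde C_{jk}}=\chi\,e^{t'yC_{jk}},\qquad\chi=\frac{1-q+q\cosh t}{\cosh t'}=1+O(qt^2).
\]
Multiplying over $k\ne i,j$ gives
\[
\mathbf E_iS^{\exp}_{ij}=\chi^{\sum_k|\tilde C_{ik}|-|\tilde C_{ij}|}\exp\Big(t'\sum_k\tilde C_{ik}C_{jk}\Big).
\]
Let $V_{ij}=\sum_k(\tilde C_{ik}-q\theta C_{ik})(C_{jk}-C_{ik})$. By \eqref{eq:gram}, the sum $\sum_k\tilde C_{ik}C_{jk}$ equals $-2q\theta|i-j|+V_{ij}$ plus a term that does not depend on $j$. Hence there is $b_i>0$, depending only on row $i$, such that
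\[
\mathbf E_iG_{ij}=b_i\exp\big(t'V_{ij}+O(qt^2)\big)\qquad(j\ne i).
\]
The sum $V_{ij}$ has at most $|i-j|$ nonzero terms. By Bernstein's inequality, with probability $1-O(n^{-7})$, for all $i\ne j$,
\[
t'|V_{ij}|\lesssim\frac1w\Big(\sqrt{|i-j|\ell/\rho}+\ell/\rho\Big).
\]
The right side is $O(c_0)$. Together with \eqref{eq:trunc}, this gives $|\log b_i|\le\gamma/4$ for small $c_0$. We now fix $c_0$ and put $\Delta_0=\sqrt{w\ell/\rho}$. Since $\ell/\rho\le\Delta_0$ and $qt^2+1/n\lesssim\Delta_0/w$,
\begin{equation}\label{eq:mean}
|\mathbf E_i\bar G_{ij}-b_i|\lesssim\frac{\Delta_0}w\Big(1+\sqrt{|i-j|/w}\Big).
\end{equation}
Thus $e^{-tnq^2\theta^2}S^{\exp}$ is $(\gamma,w)$-exponential, with $a_j=1$ and $\xi_{ij}=G_{ij}/b_i-1$.

\subsection{Step 3: The discrepancy}
Given row $i$, the variable $\bar G_{ij}$ depends only on row $j$. Each remaining comparison therefore affects two of these variables. Finner's inequality \cite{Fin} states that $\Expect\prod_jF_j\le\prod_j(\Expect F_j^2)^{1/2}$ for nonnegative functions of independent variables, if each variable enters at most two functions. As in \cite{GLSS}, we apply it to exponential moments and use Hoeffding's lemma. With probability $1-O(n^{-7})$, for all $i$ and all intervals $I$,
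\[
\Big|\sum_{j\in I\setminus\{i\}}r^{|i-j|}(\bar G_{ij}-\mathbf E_i\bar G_{ij})\Big|\lesssim\Big(\ell\sum_{j\in I}r^{2|i-j|}\Big)^{1/2}\lesssim\sqrt{w\ell}\;r^{\dist(i,I)} .
\]
Summing \eqref{eq:mean} against $r^{|i-j|}$ contributes $O(\Delta_0r^{\dist(i,I)/2})$, and the term $j=i$ is $O(1)$. So the discrepancy is $O(\Delta_0)$, and $\Delta_0=o(w)$.

We have $\Delta_0\asymp n^{1/4}\ell^{3/4}/\rho$ and $\sqrt{\Delta_0w}\asymp n^{3/8}\ell^{5/8}/\rho$. Corollary~\ref{cor:inv} gives the bounds for individual items. Summing over items gives $K\lesssim\Delta_0(n+w\ell)\lesssim n\Delta_0$. Lemma~\ref{lem:dir} completes the proof of Theorem~\ref{thm:quarter}. \qed

\section{Exact Asymptotics without Contrast}\label{s:plain}

We return to the similarity \eqref{eq:S} and treat both Laplacians together.

\subsection{Results}
Let $x_i=(i-\frac{n+1}2)/n$. Integrals without limits are over $[-\frac12,\frac12]$. Let $\alpha\approx0.5998$ solve $2\alpha\tanh(2\alpha)=1$, and define
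\[
\text{unnormalized: }\ \mu=1,\ \ \phi(x)=\int_0^x\frac{dz}{(\alpha^2-z^2)^2};\qquad\quad\text{normalized: }\ \mu=\frac13,\ \ \phi(x)=x .
\]
In both cases set
\[
W(x,y)=\int\sgn(z-y)\big(\phi(z)-\mu\phi(x)\big)dz,\qquad\omega(x,y)=\frac{W(x,y)}{W(x,x)},\qquad\sigma^2(x)=\int\omega(x,y)^2dy,
\]
and
\[
\zeta_i=\frac12\sum_k\omega(x_i,x_k)\Big(\frac{\tilde C_{ik}}{q\theta}-C_{ik}\Big).
\]
The point score method sorts the numbers $i+\zeta_i$ with $\omega\equiv1$. The first result says that SerialRank is a reweighted version of it.

\begin{theorem}\label{thm:lin}
Let $\ell\ge\log n$ and let $n\rho/\ell$ exceed a large absolute constant. With probability at least $1-e^{-3\ell}$, the output $\hat\pi$ of SerialRank is the order of a sequence $i+\zeta_i+O(\ell/\rho)$, and
\[
\max_i|\hat\pi_i-i|\lesssim\sqrt{n\ell/\rho}.
\]
\end{theorem}

A maximum displacement of $\epsilon n$ is thus reached once $q$ exceeds a constant times $\log n/(\epsilon^2\theta^2n)$. The conjecture of \cite{FAV} asks for $O(\epsilon n)$ under the stronger condition $q>\log^4n/(\epsilon^2\theta^4n)$.

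\begin{theorem}\label{thm:clt}
Suppose $n\rho/\log^2n\to\infty$ and $\limsup\rho<1$. Let $\tau_n=\frac12\sqrt{n(1/\rho-1)}$. If $x_i\to x\in(-\frac12,\frac12)$, then $(\hat\pi_i-i)/\tau_n$ converges in law to $\mathcal N(0,\sigma^2(x))$. Moreover
\[
\Expect K(\hat\pi)\sim\frac{n\tau_n}{\sqrt\pi}\int\sigma(x)\,dx .
\]
The same holds for the point score with $\sigma\equiv1$. For the unnormalized Laplacian, $\sigma(x)<1$ for all $x\in(-\frac12,\frac12)$.
\end{theorem}

Direct integration gives
\[
\sigma^2_{\rm unnorm}(x)=(\alpha^2-x^2)^2\Big(\frac{c_*}{\alpha^4}+\frac{\phi(x)^2}3\Big),\qquad\sigma^2_{\rm norm}(x)=\frac{1/30+x^2/27}{(1/4-x^2/3)^2},
\]
where $c_*=\int(1-\frac y\alpha\artanh\frac y\alpha)^2dy$. Numerically, the first variance goes from about $0.59$ at the middle rank to about $0.39$ at the ends, and $\int\sigma\approx0.73$. The second goes from $8/15$ to $23/15$, and $\int\sigma\approx0.87$. This accounts for two experimental findings of \cite{FAV}: at moderate noise SerialRank beats the point score, and it does better without normalization.

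We prove Theorem~\ref{thm:lin} in Steps 1 to 3, and Theorem~\ref{thm:clt} in Step 4.

\subsection{Step 1: The noiseless spectrum}
Let $S=\tilde S/n^2$. Without noise, its entries are $\frac2n(1-|x_i-x_j|)$. The limiting degree is $d(x)=\frac32-2x^2$, and the limiting eigenvalue equation is
\begin{equation}\label{eq:limit}
(\mu d(x)-\kappa)\phi(x)=2\int(1-|x-z|)\phi(z)\,dz .
\end{equation}
Here $(\mu,\kappa)=(1,\lambda)$ in the unnormalized case and $(\mu,\kappa)=(1-\lambda,0)$ in the normalized case.

In the normalized case, \cite[Section 5]{FAV} shows that the noiseless Fiedler vector is linear, and that its eigenvalue $2/3$ is separated from the others by a constant for large $n$.

In the unnormalized case, the limiting operator is a compact perturbation of multiplication by $d\ge1$. Its spectrum below $1$ therefore consists of eigenvalues. For such an eigenvalue write $d-\lambda=2(a^2-x^2)$, with $a>1/2$. Differentiating \eqref{eq:limit} twice gives $\phi'\propto(a^2-x^2)^{-2}$. An eigenfunction orthogonal to the constants is thus odd. For this odd function, \eqref{eq:limit} is equivalent to its first derivative at $x=\frac12$, namely $(a^2-\frac14)\phi'(\frac12)=\phi(\frac12)$. This reduces to $2a\tanh(2a)=1$. So the spectrum below $1$ consists of the simple eigenvalues $0$ and $\frac32-2\alpha^2$.

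Replace the kernel and the degree by their step function versions. This changes the operator by $O(1/n)$ in norm. The new operator acts as the noiseless Laplacian on step functions, and is at least $1-O(1/n)$ on their orthogonal complement. The noiseless Fiedler value is therefore again separated by a constant, and its eigenvector is within relative distance $O(1/n)$ of $\phi=(\phi(x_i))_i$.

In both cases, $\mu d-\kappa$ and $\phi'$ are smooth and bounded below by positive constants. Set $v^0(y)=\int\sgn(z-y)\phi(z)\,dz$ and $s^0(y)=-2y$, so that $W(x,y)=v^0(y)-\mu\phi(x)s^0(y)$. The right side of \eqref{eq:limit} is $\int\sgn(x-y)v^0(y)\,dy$, and $d(x)=1+\int\sgn(x-y)s^0(y)\,dy$. Differentiating gives
\begin{equation}\label{eq:deriv}
(\mu d(x)-\kappa)\phi'(x)=2W(x,x).
\end{equation}

\subsection{Step 2: Entrywise bounds}
We use the leave-one-out method \cite{AFWZ,CFMW}. Let $\eta=\sqrt{\ell/(n\rho)}$, which is small and satisfies $\eta^2\ge1/n$. Write $X=\tilde C/(nq\theta)=C/n+E$. Then
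\[
S=XX^T+\ones\ones^T/n-\Lambda,
\]
where $\Lambda$ is diagonal with $\Lambda_{ii}=(XX^T)_{ii}-1/n$. The entries of $E$ have variance at most $1/(n^2\rho)$ and size at most $2/(n\rho)$. The matrix Bernstein inequality \cite{Tro} gives $\|E\|_2\lesssim\eta$, and hence $\|\Lambda\|_2\lesssim\eta^2$.

Let a superscript $(i)$ mean that row and column $i$ of $E$ have been set to zero. If $z^{(i)}$ is independent of that row, the scalar Bernstein inequality and the bound on $\|E\|_2$ give
\begin{equation}\label{eq:loo}
|(Ez)_i|\lesssim\eta\big(\|z\|_\infty+\|z-z^{(i)}\|_2\big).
\end{equation}
We use $O(n)$ such events, each failing with probability at most $e^{-6\ell}$. The matrix $G=E-E^{(i)}$ satisfies, for every $z$,
\begin{equation}\label{eq:G}
\|Gz\|_2\le|(Ez)_i|+O(\eta)|z_i|,\qquad\|(S-S^{(i)})z\|_2\lesssim\|GX^Tz\|_2+\|Gz\|_2+\eta^2\|z\|_\infty .
\end{equation}
The second bound uses $XX^T-X^{(i)}X^{(i)T}=GX^T-X^{(i)}G$.

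Let $s=X^T\ones=s^0-E\ones$. By \eqref{eq:loo} and \eqref{eq:G}, both $\|s-s^0\|_\infty$ and $\|s-s^{(i)}\|_2$ are $O(\eta)$. Applying these inequalities again gives
\begin{equation}\label{eq:s}
\|Es\|_\infty\lesssim\eta,\qquad\|E(s-s^0)\|_\infty\lesssim\eta^2,\qquad\|(S-S^{(i)})\ones\|_2\lesssim\eta .
\end{equation}
So $S$, the $S^{(i)}$ and their degree matrices are within $O(\eta)$ of their noiseless values in operator norm. Scale their Fiedler vectors $f$ and $f^{(i)}$ to have the norm of $\phi$ and a nonnegative inner product with it. Apply the theorems of Weyl and Davis--Kahan, after symmetrizing in the normalized case. They show that these vectors are within $O(\eta\sqrt n)$ of $\phi$, and that
\[
(\tilde\mu\diag(S\ones)-\tilde\kappa I-S)f=0,\qquad\tilde\mu=\mu+O(\eta),\quad\tilde\kappa=\kappa+O(\eta).
\]
With $v=X^Tf$, this equation reads
\begin{equation}\label{eq:eig}
M_if_i=N_i+(Ev)_i-\tilde\mu f_i(Es)_i-(1-\tilde\mu)\Lambda_{ii}f_i,
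\end{equation}
where
\[
M_i=\tilde\mu\big(1+(Cs)_i/n\big)-\tilde\kappa\asymp1,\qquad N_i=\big((Cv)_i+\ones^Tf\big)/n=O(1).
\]

Let $T=\max(\|Ef\|_\infty,\|Ev\|_\infty)$. From \eqref{eq:eig} and $v=C^Tf/n-Ef$, we get $\|f\|_\infty,\|v\|_\infty\lesssim1+T$. Now $f$ solves the equation for $S^{(i)}$ up to a residual, and the eigengap bounds $f-f^{(i)}$ by that residual:
\[
\|f-f^{(i)}\|_2\lesssim\|(S-S^{(i)})f\|_2+\|f\|_\infty\|(S-S^{(i)})\ones\|_2\lesssim T+\eta .
\]
By \eqref{eq:G}, $\|v-v^{(i)}\|_2\lesssim T+\eta$ as well. Then \eqref{eq:loo} gives $T\lesssim\eta(1+T)$, so $T\lesssim\eta$. Consequently $\|v-v^0\|_\infty\lesssim\eta$, and one more use of \eqref{eq:loo} gives
\begin{equation}\label{eq:v}
\|E(v-v^0)\|_\infty\lesssim\eta^2 .
\end{equation}

\subsection{Step 3: Linearization}
Let $\psi_i=N_i/M_i$. For any $z$ we have $(Cz)_{i+1}-(Cz)_i=z_i+z_{i+1}$. The entrywise bounds on $v-v^0$ and $s-s^0$, with \eqref{eq:deriv}, therefore give
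\begin{equation}\label{eq:psi}
\psi_i=\phi(x_i)+O(\eta),\qquad n(\psi_{i+1}-\psi_i)=\phi'(x_i)+O(\eta).
\end{equation}
By \eqref{eq:eig}, $f_i=\psi_i+O(\eta)$. Substituting this back, with \eqref{eq:s} and \eqref{eq:v},
\[
f_i=\psi_i+\frac{\sum_kE_{ik}W(x_i,x_k)}{\mu d(x_i)-\kappa}+O(\eta^2)=\psi_i+\frac{\phi'(x_i)}n\,\zeta_i+O(\eta^2).
\]
In particular $|\zeta_i|\lesssim n\eta$. Let $\Psi$ interpolate $i\mapsto\psi_i$ linearly, and extend it affinely beyond $[1,n]$. By \eqref{eq:psi}, $\Psi$ is increasing and $\Psi^{-1}(f_i)=i+\zeta_i+O(n\eta^2)$. These numbers are in the same order as the $f_i$, and each is within $O(n\eta)$ of $i$. Together with Lemma~\ref{lem:dir}, this proves Theorem~\ref{thm:lin}. \qed

\subsection{Step 4: The limit law}
Take $\ell=\log n$. The remainder $O(\ell/\rho)$ is $o(\tau_n)$, and so is each summand of $\zeta_i$. Two sums $\zeta_i,\zeta_j$ share only one comparison. By Lindeberg's theorem, $\zeta_i/\tau_n$ and $\zeta_j/\tau_n$ are asymptotically independent centered Gaussians with variances $\sigma^2(x_i)$ and $\sigma^2(x_j)$, uniformly in $i\ne j$.

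The pair $(i,i+k)$ is inverted when $\zeta_i-\zeta_{i+k}>k+o(\tau_n)$. For $k\ge\tau_n$, Chebyshev's inequality bounds this probability by $O(\tau_n^2/k^2)$. By dominated convergence,
\[
\frac{\Expect K(\hat\pi)}{n\tau_n}\to\int\Expect\big[\mathcal N(0,2\sigma^2(x))_+\big]dx=\frac1{\sqrt\pi}\int\sigma .
\]

Now let $x_i\to x$, and let $Q(y)$ count the $j$ with $j+\zeta_j\le i+y\tau_n$. Then
\[
\frac{Q(y)-i}{\tau_n}=\frac1{\tau_n}\sum_j\big(1_{\{j+\zeta_j\le i+y\tau_n\}}-1_{\{j\le i\}}\big).
\]
For fixed $y$ and large $b$, the terms with $|j-i|>b\tau_n$ contribute $O(1/b)$ in mean. The others obey a law of large numbers, by asymptotic pairwise independence. The limit in probability is $\int_{\mathbb R}(\Phi((y-z)/\sigma(x))-1_{\{z\le0\}})\,dz=y$, where $\Phi$ is the normal distribution function. Since $Q$ is monotone, the convergence is locally uniform in $y$. Taking $y=\zeta_i/\tau_n\pm o(1)$ gives the limit law of $\hat\pi_i$. The same argument applies with $\omega\equiv1$.

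Finally, when $\mu=1$, the monotonicity of $\phi$ gives
\[
|W(x,y)|\le\int|\phi(z)-\phi(x)|\,dz=W(x,x).
\]
The inequality is strict when $x$ is interior and $y\ne x$. So $\sigma(x)<1$, which proves Theorem~\ref{thm:clt}. \qed

\subsection{Hierarchical Ranking}
Rerunning SerialRank on subsets of the items is suggested in \cite{FAV}. We use shrinking windows and fresh data at each stage, in the manner of \cite{MWR}. Let $D_k=\lceil c_3\,8^k\log n/\rho\rceil$ for a large constant $c_3$, and let $k_0\ge0$ be the least index with $D_{k_0+1}\ge n$. By Lemma~\ref{lem:split}, we can split $\tilde C$ into independent data sets with parameters $(2^{-k-1}q,2^{-k-1}\theta)$, for $0\le k\le k_0$.

Start from any ranking, and for $k=k_0,\dots,0$ do the following. For each item $i$, take the window of items currently within $2D_{k+1}$ positions of $i$, and run SerialRank on it with data set $k$. Score $i$ by its rank in the window plus the number of items below the window. Then sort these scores.

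\begin{corollary}
With probability at least $1-1/n$, the final ranking has maximum displacement $O(\log n/\rho)$.
\end{corollary}
\begin{proof}
Suppose the displacement before stage $k$ is at most $D_{k+1}$. All items outside the window of $i$ are then on the correct side of $i$. The error of its score is therefore its displacement within the window. The window is independent of data set $k$ and has at most $5D_{k+1}$ items. By Theorem~\ref{thm:lin} with $\ell=\log n$, the error is $O((D_{k+1}8^{k+1}\ell/\rho)^{1/2})$. This bound holds trivially if the window is too small for the theorem to apply. It is at most $D_k/2$ for large $c_3$, and sorting at most doubles the maximum error. Each of the at most $n^2$ runs fails with probability at most $n^{-3}$.
\end{proof}

\section{Conclusion}
The similarity passed to spectral seriation determines the order of magnitude of the ranking error. The count of matching comparisons gives a reweighted point score, with a smaller variance but the same $\sqrt n$ scale. Its exponential reaches the scale $n^{1/4}$ at constant noise, and the information limit for exact recovery.

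Several questions remain. We do not know whether $n^{1/4}$ is optimal among all entrywise functions of $\tilde C\tilde C^T$. When $q\ll n^{-1/2}$, most pairs have no common opponent, and a useful contrast would presumably need longer paths. It would also be valuable to extend Theorem~\ref{thm:stab} from exponential kernels to general banded Robinson matrices.

\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:fail}}
We use the notation of Section~\ref{s:plain}, with $\tilde\mu=1$ and $\eta=o(1)$. Write
\[
E=\Big(\frac1\theta-1\Big)\frac Cn+\frac{\tilde C-C}{n\theta}.
\]
In \eqref{eq:eig}, move the first part of $E$ into $M_i$ and $N_i$. Since $1/\theta-1=O(1/n)$, the estimates \eqref{eq:psi} remain valid, and
\[
f_i=\psi_i+\frac{\phi'(x_i)}{2n}\sum_k(\tilde C_{ik}-C_{ik})\big(\omega(x_i,x_k)+O(\eta)\big).
\]
Choose $c>0$ so that $\omega>3/4$ on $[-c,c]^2$. For even $i$ with $-c\le x_i<x_{i+1}<0$, consider the following event: item $i+1$ has no corrupted comparison, and item $i$ has exactly two, both with items $k$ such that $0<x_k\le c$. On this event,
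\[
f_i\ge\psi_i+\Big(\frac32-o(1)\Big)\frac{\phi'(x_i)}n>\psi_{i+1}=f_{i+1}.
\]
There are $\asymp n$ such events, each of probability $\asymp(n\varepsilon)^2$, so their expected number tends to infinity. Two of them share only four comparisons, which both require to be correct. Their joint probability is therefore $1+o(1)$ times the product of their probabilities. By Chebyshev's inequality, one of them occurs with probability tending to one. \qed

\subsection{Splitting the comparisons}
The following is a variant of the cloning of Bernoulli observations in \cite{BBH}.

\begin{lemma}\label{lem:split}
Let $\eta_0,\dots,\eta_m>0$ have sum at most $1$. From data with parameters $(q,\theta)$, one can generate independent data sets with parameters $(\eta_kq,\eta_k\theta)$ and the same true ranking.
\end{lemma}
\begin{proof}
Treat the pairs independently. The set $J$ of data sets in which a pair is to be observed should contain each $k$ independently with probability $\eta_kq$. It is nonempty with probability at most $q$. It can therefore be drawn so that it is empty whenever the pair is unobserved.

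Given $J\neq\emptyset$, let $Q_\pm$ be the law of independent signs with means $\pm\eta_k\theta$, for $k\in J$. If the observed sign is $y$, draw the new signs from
\[
\frac{(1+\theta)Q_y-(1-\theta)Q_{-y}}{2\theta}.
\]
This is a probability measure: since $\sum_k\artanh(\eta_k\theta)\le\artanh\theta$, the ratio of $Q_{-y}$ to $Q_y$ is at most $(1+\theta)/(1-\theta)$. Averaging over $y$, which has mean $\theta C_{ij}$, gives $Q_{C_{ij}}$.
\end{proof}

\end{document}
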